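# Which functions are partial inf-convolutions of "bigger conjugate" functions?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bauschke, Borwein, Wang and Yao used an unbounded operator on $\ell^2$ to show that Simons' form of the Brézis–Crandall–Pazy hypothesis does not imply the conjugation formula for the partial inf-convolution of two "bigger conjugate" (BC) functions. We ask what the two sides of that formula can be.

If the domain of the sum operator lies in a closed hyperplane, we show that they are arbitrary representative functions, subject only to two elementary inequalities. This yields a complete answer in finite dimensions and a counterexample in the plane. The same construction gives a converse to the Simons–Zălinescu theorem for strongly monotone operators on $\mathbb R^n$. In separable spaces and codimension two, every representative function is even the partial inf-convolution of two Fitzpatrick functions; codimension one does not suffice.

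## 1 Introduction

In this paper $X$ is a real reflexive Banach space with dual $X^*$ and pairing $\langle\cdot,\cdot\rangle$. Following Simons [11, 12], for $z=(x,x^*)$ and $w=(y,y^*)$ in $X\times X^*$ we write
$$q(z):=\langle x,x^*\rangle,\qquad \lfloor z,w\rfloor:=\langle x,y^*\rangle+\langle y,x^*\rangle,\qquad \|z\|^2:=\|x\|^2+\|x^*\|^2,\qquad P_Xz:=x.$$
Thus $q(z-w)=q(z)+q(w)-\lfloor z,w\rfloor$ and $\lfloor z,w\rfloor\le\|z\|\,\|w\|$.

A set $S\subseteq X\times X^*$ is *monotone* if $q(z-w)\ge0$ for all $z,w\in S$. An operator $A\colon X\rightrightarrows X^*$ is *maximally monotone* if its graph $\operatorname{gra}A$ is maximal among monotone sets. Its *domain* is $\operatorname{dom}A:=P_X\operatorname{gra}A$. It is *strongly monotone* with constant $\mu>0$ if $\langle x-y,x^*-y^*\rangle\ge\mu\|x-y\|^2$ for all $(x,x^*),(y,y^*)\in\operatorname{gra}A$.

The *indicator function* of a set $C$ is $\iota_C$, and the *normal cone operator* of a closed convex set $C$ is $N_C$. The convex hull, affine hull and relative interior are denoted by $\operatorname{conv}$, $\operatorname{aff}$ and $\operatorname{ri}$. A *hyperplane* is always closed and affine.

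For $f\colon X\times X^*\to\,]-\infty,+\infty]$, let $\overline f$ be the lower semicontinuous hull of $f$, and put
$$f^@(w):=\sup_z\big(\lfloor z,w\rfloor-f(z)\big),\qquad \operatorname{pos}f:=\{z\mid f(z)=q(z)\}.$$
In terms of the Fenchel conjugate, $f^@(x,x^*)=f^*(x^*,x)$. If $f$ is proper and convex with $f\ge q$, then $f^{@@}=\overline f\ge q$.

## 2 BC-functions and their convolutions

A proper convex function $F$ on $X\times X^*$ is a *BC-function* if $F^@\ge F\ge q$. For a maximally monotone $A$, let $\mathcal H(A)$ be the set of its *representative functions*, that is, the lower semicontinuous convex $f\ge q$ with $f=q$ on $\operatorname{gra}A$. The *Fitzpatrick function* of $A$ is $F_A:=(q+\iota_{\operatorname{gra}A})^@$. The *partial inf-convolution*
$$(F_1\Box_2F_2)(x,x^*):=\inf_{v^*\in X^*}\big(F_1(x,v^*)+F_2(x,x^*-v^*)\big)$$
is *exact* if the infimum is always attained.

Let $F_1,F_2$ be lower semicontinuous BC-functions with $P_X\operatorname{dom}F_1\cap P_X\operatorname{dom}F_2\ne\varnothing$. They represent maximally monotone operators $A_1,A_2$ (Fact 3.2). The standard proof that $A_1+A_2$ is maximally monotone uses the conjugation formula
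$$(\forall (x,x^*))\ (\exists v^*)\qquad F_1^@(x,v^*)+F_2^@(x,x^*-v^*)\le(F_1\Box_2F_2)^@(x,x^*).\tag{C}$$
Simons and Zălinescu [13] proved (C) for *transversal* pairs, meaning those for which
$$\bigcup_{\lambda>0}\lambda\,[P_X\operatorname{dom}F_1-P_X\operatorname{dom}F_2]\quad\text{is a closed subspace of }X.$$

Extending a theorem of Brézis, Crandall and Pazy [6], Simons [11, Theorem 34.3] proved that $M:=A_1+A_2$ is also maximally monotone if, for some increasing $j\colon[0,+\infty[\,\to[0,+\infty[$,
$$\begin{aligned}&(x,x^*)\in\operatorname{pos}F_1,\ \ (y,y^*)\in\operatorname{pos}F_2,\ \ x\ne y,\ \ \langle x-y,y^*\rangle=\|x-y\|\,\|y^*\|\\&\qquad\Longrightarrow\ \|y^*\|\le j\big(\|x\|+\|x^*+y^*\|+\|y\|+\|x-y\|\,\|y^*\|\big).\end{aligned}\tag{S}$$
In this case we call $(F_1,F_2)$ a *Simons pair for $M$*. Starting from [11, Problem 34.7], Bauschke, Borwein, Wang and Yao asked whether (S) implies (C). They gave a counterexample built from the adjoint of an unbounded skew operator on $\ell^2$ [1, Problem 2.2 and Example 5.2].

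That example leaves open whether (S) forces some weaker relation between the two sides of (C). Say that $(F_1,F_2)$ *produces* the pair
$$H:=\overline{F_1\Box_2F_2},\qquad G:=\overline{F_1^@\Box_2F_2^@}.$$
Say that it does so *exactly* if both convolutions are exact and already lower semicontinuous. The right side of (C) is $H^@$. The infimum of the left side is $G$, up to closure.

**Problem 2.1.** *Let $M$ be maximally monotone. Which pairs $(H,G)$ are produced by Simons pairs for $M$?*

**Problem 2.2.** *What can be produced if $F_1$ and $F_2$ must be Fitzpatrick functions, as they are in [1]?*

Call $(H,G)$ *admissible for $M$* if
$$H,G\in\mathcal H(M)\qquad\text{and}\qquad G^@\le H\le G.$$
Every produced pair is admissible, for elementary reasons. Our main result, Theorem 4.4, shows that there is no other restriction when $\operatorname{dom}M$ lies in a hyperplane. It settles Problem 2.1 unless $\operatorname{aff}\operatorname{dom}M$ is a proper dense subset of $X$, and so settles it for every $M$ in finite dimensions.

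The earlier results known to us concern conditions for (C) or individual counterexamples. Closedness conditions for a fixed pair of functions appear in [5]. In nonreflexive spaces, convolution in the first variable need not preserve BC-functions [2], and counterexamples to the sum conjecture itself have recently been given [4, 15]. Closest in spirit to our problems are the description of Fitzpatrick functions by Martínez-Legaz and Svaiter [9], which we use, and the theorem of Bianchi, Hadjisavvas and Pini [3] that every representative function is the Fitzpatrick transform of a bifunction.

Section 3 lists the known results that we need. Section 4 treats Problem 2.1 and draws consequences for (C). Section 5 treats Problem 2.2.

## 3 Auxiliary results

**Fact 3.1 (Fitzpatrick; Burachik and Svaiter).** (See [7, 8] and [3, Proposition 1].) *Let $A$ be maximally monotone. Then $F_A$ is a BC-function in $\mathcal H(A)$. Every $f\in\mathcal H(A)$ satisfies $f^@\in\mathcal H(A)$, $F_A\le f\le F_A^@$, $\operatorname{pos}f=\operatorname{gra}A$ and*
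$$\operatorname{conv}\operatorname{dom}A\subseteq P_X\operatorname{dom}f\subseteq\overline{\operatorname{conv}}\operatorname{dom}A.$$

In particular, $(H,F_M^@)$ is admissible for every $H\in\mathcal H(M)$.

**Fact 3.2 (Simons).** (See [12, Theorem 5.1(a)].) *If $F$ is a BC-function, then $\operatorname{pos}F$ is the graph of a maximally monotone operator.*

**Fact 3.3 (Simons and Zălinescu).** (See [13, Theorem 4.2] and [12, Theorems 2.4 and 5.3].) *Let $F_1,F_2$ be transversal lower semicontinuous BC-functions. Then $F_1\Box_2F_2$ is a BC-function, and $(F_1\Box_2F_2)^@=F_1^@\Box_2F_2^@$, the last convolution being exact.*

**Fact 3.4 (Svaiter).** (See [14].) *If $A$ is maximally monotone, then some $F\in\mathcal H(A)$ satisfies $F^@=F$.*

**Fact 3.5 (Martínez-Legaz and Svaiter).** (See [9].) *Every minimal element of the set of convex functions on $X\times X^*$ that majorize $q$ is the Fitzpatrick function of a maximally monotone operator.*

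**Remark 3.6 (translations).** For $c\in X\times X^*$ put $f_c:=f(\cdot+c)-\lfloor\cdot,c\rfloor-q(c)$, as in [12, Lemma 3.13]. Then $f_c-q=(f-q)(\cdot+c)$ and $(f_c)^@=(f^@)_c$. Translating a graph by $-c$ therefore preserves representative functions, Fitzpatrick functions, BC-functions and admissible pairs. If $c=(x_0,0)$, then also $(f\Box_2g)_c=f_c\Box_2g_c$.

## 4 The main result

Two lemmas come first. One gives the necessary conditions, and the other supplies Simons pairs.

**Lemma 4.1.** *Let $A_1,A_2$ be maximally monotone with $\operatorname{dom}A_1\cap\operatorname{dom}A_2\neq\varnothing$, and let BC-functions $F_i\in\mathcal H(A_i)$ produce $(H,G)$. Then $q\le H\le G$ and $G^@\le H$, and $G=q$ on $\operatorname{gra}(A_1+A_2)$. If (C) holds, then $G=H^@$ and $H$ is a BC-function.*

*Proof.* From $q\le F_i\le F_i^@$ we get $q\le F_1\Box_2F_2\le F_1^@\Box_2F_2^@$. Since $q$ is continuous, $q\le H\le G$. Since $F_i^@=q$ on $\operatorname{gra}A_i$, we have $G\le q$ on $\operatorname{gra}(A_1+A_2)$. Adding the Fenchel–Young inequalities for $F_1$ and $F_2$ gives
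$$(F_1\Box_2F_2)(z)+(F_1^@\Box_2F_2^@)(w)\ge\lfloor z,w\rfloor .$$
Hence $H(z)+G(w)\ge\lfloor z,w\rfloor$, so $G^@\le H$ and $H^@\le G$. Finally, (C) gives $G\le H^@$. ∎

Suppose that $X=V\oplus Y$ with $V,Y$ closed subspaces. Identify $X^*$ with $V^*\times Y^*$, and write the points of $X\times X^*$ as $(z,b,b^*)$, where $z\in V\times V^*$ and $(b,b^*)\in Y\times Y^*$. Then $q(z,b,b^*)=q(z)+\langle b,b^*\rangle$. For a proper function $f$ on $V\times V^*$ put
$$\widehat f(z,b,b^*):=f(z)+\iota_{\{0\}}(b).$$
Directly from the definitions, $(\widehat f\,)^@=\widehat{f^@}$ and $F_{N_V}=F_{N_V}^@=\iota_{V\times V^\perp}$. Consequently, for every function $F$ on $X\times X^*$,
$$(F\Box_2F_{N_V})(z,b,b^*)=\iota_{\{0\}}(b)+\inf_{c^*\in Y^*}F(z,0,c^*).\tag{1}$$

**Lemma 4.2.** *Let $X=V\oplus Y$ with $Y\ne\{0\}$, and let $M$ be maximally monotone with $\operatorname{dom}M\subseteq V$. Then the following hold.*

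(i) *There is a maximally monotone $M_0\colon V\rightrightarrows V^*$ with $\operatorname{gra}M=\operatorname{gra}M_0\times\{0\}\times Y^*$. The map $f\mapsto\widehat f$ is a bijection of $\mathcal H(M_0)$ onto $\mathcal H(M)$.*

(ii) *Let $A$ be maximally monotone with $\operatorname{gra}M_0\times\{(0,0)\}\subseteq\operatorname{gra}A$, and let $F_1\in\mathcal H(A)$ be a BC-function. Then $(F_1,F_{N_V})$ is a Simons pair for $M$.*

*Proof.* (i): Let $\operatorname{gra}M_0$ be the projection of $\operatorname{gra}M$ to $V\times V^*$. It is monotone. If $S$ is any monotone superset of it, then $S\times\{0\}\times Y^*$ is a monotone superset of $\operatorname{gra}M$, and so equals $\operatorname{gra}M$. This proves the first assertion.

Clearly $f\mapsto\widehat f$ is an injection of $\mathcal H(M_0)$ into $\mathcal H(M)$. Let $h\in\mathcal H(M)$. By Fact 3.1, both $h$ and $h^@$ are $+\infty$ where $b\ne0$. Hence $h=h^{@@}$ does not depend on $b^*$. Thus $h=\widehat f$ with $f:=h(\cdot,0,0)\in\mathcal H(M_0)$.

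(ii): The monotone operator $A+N_V$ extends $M$, so it equals $M$. If $(w,b,b^*)\in\operatorname{gra}A$, then monotonicity gives
$$\langle b,b^*\rangle\ge\sup_{m\in\operatorname{gra}M_0}\big(-q(w-m)\big)=F_{M_0}(w)-q(w)\ge0 .$$
Let $\Pi$ be the projection onto $Y$ along $V$. We have shown that $\langle\Pi x,x^*\rangle\ge0$ for $(x,x^*)\in\operatorname{gra}A$. Under the premises of (S) we have $y\in V$ and $y^*\in V^\perp$, so
$$\|x-y\|\,\|y^*\|=\langle\Pi x,y^*\rangle\le\langle\Pi x,x^*+y^*\rangle=\langle\Pi(x-y),x^*+y^*\rangle .$$
Therefore
$$\|y^*\|\le\|\Pi\|\,\|x^*+y^*\|,\tag{2}$$
and (S) holds with $j(\gamma)=\|\Pi\|\gamma$. ∎

The premises of (S) and the estimate (2) are unchanged when both graphs are translated by $(x_0,0)$. By Remark 3.6, whenever we use Lemma 4.2 we may thus replace an affine subspace containing $\operatorname{dom}M$ by a linear one.

The next result is the key step. It says that along a supporting hyperplane of the domain, a BC-function can agree with any representative function.

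**Theorem 4.3.** *Let $A$ be maximally monotone. Let $V$ be a hyperplane such that $\operatorname{dom}A$ meets $V$, lies in one of the closed half-spaces bounded by $V$, and is not contained in $V$. Let $(H,G)$ be admissible for $A$. Then there is a BC-function $F\in\mathcal H(A)$ such that*
$$F=H\quad\text{and}\quad F^@=G\qquad\text{on }V\times X^*.$$

*Proof.* By Remark 3.6 we may assume that $(0,0)\in\operatorname{gra}A$ and $V=\ker e^*$, where $e^*\geq 0$ on $\operatorname{dom}A$. After scaling $e^*$, there is $u=(e,a^*)\in\operatorname{gra}A$ with $\langle e,e^*\rangle=1$. For $z=(x,x^*)$ put
$$t(z):=\langle x,e^*\rangle,\qquad s(z):=\langle e,x^*\rangle,\qquad\widetilde z:=\big(x-t(z)e,\ x^*-s(z)e^*\big).$$
Expanding the pairing gives
$$\lfloor z,w\rfloor=\lfloor\widetilde z,\widetilde w\rfloor+t(z)s(w)+t(w)s(z).$$
Define
$$K:=\big\{z\ \big|\ t(z)\ge0\ge s(z),\ \ \|\widetilde z\|^2\le-2t(z)s(z)\big\}.$$
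For $z,w\in K$, the arithmetic–geometric mean inequality gives
$$\lfloor\widetilde z,\widetilde w\rfloor\le2\sqrt{t(z)|s(z)|\,t(w)|s(w)|}\le t(z)|s(w)|+t(w)|s(z)|.$$
Thus $\lfloor z,w\rfloor\le0$ on $K\times K$. Every $f\in\mathcal H(A)$ satisfies $f\ge F_A\ge0$, because $(0,0)\in\operatorname{gra}A$. Hence
$$(f+\iota_K)^@\le0\ \text{ on }K,\qquad\forall f\in\mathcal H(A).\tag{3}$$

We claim that
$$(f+\iota_K)^@=f^@\ \text{ on }V\times X^*,\qquad\forall f\in\mathcal H(A).\tag{4}$$
Put $\nu:=(0,e^*)$, so that $\lfloor\cdot,\nu\rfloor=t$. By Fact 3.1, $t\ge0$ on $\operatorname{dom}f$ and on $\operatorname{dom}f^@$. So for all $w$ and all $\lambda\ge0$,
$$f(w-\lambda\nu)=\sup_{v\in\operatorname{dom}f^@}\big(\lfloor w,v\rfloor-\lambda t(v)-f^@(v)\big)\le f(w).\tag{5}$$
Let $z\in V\times X^*$, $w\in\operatorname{dom}f$ and $0<\varepsilon<1$, and set $w_\varepsilon:=(1-\varepsilon)w+\varepsilon u$. Then $t(w_\varepsilon)\ge\varepsilon$. Subtracting $\lambda\nu$ from $w_\varepsilon$ lowers $s(w_\varepsilon)$ by $\lambda$ and changes neither $t(w_\varepsilon)$ nor $\widetilde{w_\varepsilon}$. So $w_\varepsilon-\lambda\nu\in K$ for large $\lambda$. Since $\lfloor z,\nu\rfloor=0$, (5) and convexity give
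$$(f+\iota_K)^@(z)\ge\lfloor z,w_\varepsilon\rfloor-f(w_\varepsilon)\ge(1-\varepsilon)\big(\lfloor z,w\rfloor-f(w)\big)+\varepsilon\big(\lfloor z,u\rfloor-q(u)\big).$$
Let $\varepsilon\downarrow0$ and take the supremum over $w$. This proves "$\ge$" in (4), and "$\le$" is trivial.

Now define
$$R:=(H^@+\iota_K)^@,\qquad F:=\max\{G^@,R\}.$$
The function $F$ is lower semicontinuous and convex. Since $R\le H^{@@}=H$ and $G^@\le H$, we have
$$G^@\le F\le H\le G.\tag{6}$$
In particular $F\in\mathcal H(A)$. By (3), $R\le0\le G^@$ on $K$. Since $H\le G$, it follows that
$$F\le G^@+\iota_K\le H^@+\iota_K.\tag{7}$$
Conjugating (6) gives $F^@\ge G^@$, and conjugating (7) gives $F^@\ge R$. Thus $F^@\ge F$, and $F$ is a BC-function.

Finally, apply (4) to $H^@$ and to $G^@$. Together with (6) and (7), this gives on $V\times X^*$
$$H=R\le F\le H\qquad\text{and}\qquad G=(G^@+\iota_K)^@\le F^@\le G.\qquad∎$$

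We can now answer Problem 2.1.

**Theorem 4.4.** *Let $M\colon X\rightrightarrows X^*$ be maximally monotone. Then the following hold.*

(i) *Every pair produced by a Simons pair for $M$ is admissible for $M$.*

(ii) *If $\operatorname{dom}M$ lies in a hyperplane $V$, then every admissible pair is produced exactly by a Simons pair $(F_1,F_{N_V})$ for $M$. In particular, every $H\in\mathcal H(M)$ is the partial inf-convolution of a Simons pair.*

(iii) *If $\operatorname{aff}\operatorname{dom}M=X$, then the pairs produced by Simons pairs for $M$ are precisely the pairs $(H,H^@)$ in which $H\in\mathcal H(M)$ is a BC-function.*

*Proof.* (i): Apply Lemma 4.1.

(ii): We may assume that $0\in V$. Write $X=V\oplus Y$, and identify $Y$ and $Y^*$ with $\mathbb R$ by dual bases. Let $(H,G)$ be admissible for $M$. By Lemma 4.2(i), $H=\widehat{H_0}$ and $G=\widehat{G_0}$, where $(H_0,G_0)$ is admissible for $M_0$. Define $A$ by
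$$\operatorname{gra}A:=\operatorname{gra}M_0\times\operatorname{gra}N_{[0,+\infty[}\,.$$
As a product of maximally monotone operators, $A$ is maximally monotone. Its domain is $\operatorname{dom}M_0\times[0,+\infty[$.

Put $Q:=[0,+\infty[\,\times\,]-\infty,0]$. Then $\iota_Q^@=\iota_Q\in\mathcal H(N_{[0,+\infty[})$. So the functions $H_0(z)+\iota_Q(b,b^*)$ and $G_0(z)+\iota_Q(b,b^*)$ form an admissible pair for $A$. Theorem 4.3 gives a BC-function $F_1\in\mathcal H(A)$ with
$$F_1(z,0,b^*)=H_0(z)+\iota_{]-\infty,0]}(b^*),\qquad F_1^@(z,0,b^*)=G_0(z)+\iota_{]-\infty,0]}(b^*).\tag{8}$$
By Lemma 4.2(ii), $(F_1,F_{N_V})$ is a Simons pair for $M$. By (1) and (8), it produces $(H,G)$ exactly.

(iii): Put $C:=\operatorname{conv}\operatorname{dom}M$. The set $C-C$ is convex and symmetric and spans $X$, so $\bigcup_{\lambda>0}\lambda(C-C)=X$. Every Simons pair for $M$ has $C\subseteq P_X\operatorname{dom}F_i$ for $i=1,2$, and is therefore transversal. By Fact 3.3 it satisfies (C), and Lemma 4.1 applies.

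Conversely, let $H\in\mathcal H(M)$ be a BC-function. Take $F_1:=H$ and $F_2:=\iota_{X\times\{0\}}=F_2^@$. Then (S) holds because $y^*=0$, and the pair produced is $(H,H^@)$. ∎

**Corollary 4.5.** *Every Simons pair on $X$ satisfies (C) if and only if $\dim X\le1$.*

*Proof.* Let $\dim X\ge2$. Write $X=V\oplus Y$ with $\dim V=1$, let $M_0$ be the identity on $V\cong\mathbb R$, and put $\operatorname{gra}M:=\operatorname{gra}M_0\times\{0\}\times Y^*$. We have
$$F_{M_0}(x,x^*)=\tfrac14(x+x^*)^2,\qquad F_{M_0}^@(x,x^*)=x^2+\iota_{\{0\}}(x-x^*),$$
so $F_M\ne F_M^@$. By Theorem 4.4(ii), some Simons pair produces $H=G=F_M^@$. Then $G\ne H^@$, and (C) fails by Lemma 4.1.

Let $\dim X\le1$, and consider a Simons pair for $M$. If $\operatorname{aff}\operatorname{dom}M=X$, then (C) holds, as in the proof of Theorem 4.4(iii). Otherwise $\operatorname{gra}M=\{a\}\times X^*$ for some $a$. For $x\ne a$, the right side of (C) is $+\infty$ by Fact 3.1. For $x=a$, choose $v^*\in A_1a$ with $x^*-v^*\in A_2a$; then both sides equal $\langle a,x^*\rangle$. ∎

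In the plane the counterexample can be written down and checked directly.

**Example 4.6.** Let $X=\mathbb R^2$ and $V=\mathbb R\times\{0\}$. For $z=(x,x^*)$ put $p:=\frac12(x_1+x_1^*)$, $r:=\frac12(x_1-x_1^*)$ and
$$Z:=\begin{pmatrix}x_2&r\\ r&-x_2^*\end{pmatrix},\qquad F_1(z):=\begin{cases}p^2,&\text{if $Z$ is positive semidefinite;}\\+\infty,&\text{otherwise.}\end{cases}$$
Then $(F_1,F_{N_V})$ is a Simons pair. At $x=0$, $x^*=(1,0)$, the right side of (C) is $\frac14$, while the left side is $+\infty$ for every $v^*$.

*Proof.* Let $z'$ be a second point, with data $p'$ and $Z'$, and let $Z''$ be $Z'$ with its diagonal entries exchanged. Then $\lfloor z,z'\rfloor=2pp'-\operatorname{tr}(ZZ'')$. The positive semidefinite cone is self-dual and invariant under this exchange. Hence $F_1^@=F_1$.

On $\operatorname{dom}F_1$ we have $F_1-q=r^2-x_2x_2^*\ge0$. So $F_1$ is a BC-function, and Lemma 4.2(ii) applies with $M_0$ the identity. By (1), the pair produces exactly
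$$H(x,x^*)=G(x,x^*)=x_1^2+\iota_{\{0\}}(x_1-x_1^*)+\iota_{\{0\}}(x_2).$$
Finally, $H^@(x,x^*)=\frac14(x_1+x_1^*)^2+\iota_{\{0\}}(x_2)$. ∎

The mechanism here is familiar from duality gaps in semidefinite programming: a zero diagonal entry forces the off-diagonal entry to vanish. The cone $K$ in Theorem 4.3 carries it over to arbitrary representative functions.

It is observed in [1, Remark 5.4] that a counterexample to (C) must violate transversality. Theorem 4.3 gives a converse, in which the operators are prescribed and (S) is not assumed.

**Theorem 4.7.** *Let $A_1,A_2$ be maximally monotone and strongly monotone on $X=\mathbb R^n$, and suppose that $\operatorname{dom}A_1\cap\operatorname{dom}A_2$ contains at least two points. Then the following are equivalent.*

(i) $\operatorname{ri}\operatorname{conv}\operatorname{dom}A_1\cap\operatorname{ri}\operatorname{conv}\operatorname{dom}A_2\ne\varnothing$.

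(ii) *(C) holds for all BC-functions $F_1\in\mathcal H(A_1)$ and $F_2\in\mathcal H(A_2)$.*

(iii) *$\overline{F_1\Box_2F_2}$ is a BC-function for all BC-functions $F_1\in\mathcal H(A_1)$ and $F_2\in\mathcal H(A_2)$.*

*Proof.* (i)⇒(ii): By Fact 3.1, $P_X\operatorname{dom}F_i$ and $\operatorname{conv}\operatorname{dom}A_i$ have the same relative interior. So $0\in\operatorname{ri}(P_X\operatorname{dom}F_1-P_X\operatorname{dom}F_2)$, and Fact 3.3 applies.

(ii)⇒(iii): Apply Lemma 4.1.

(iii)⇒(i): Suppose that (i) fails. By [10, Theorem 11.3], some hyperplane $V$ separates the two domains and does not contain both. By symmetry, assume that $\operatorname{dom}A_1\not\subseteq V$. Since $V$ contains the common points of the domains, Theorem 4.3 applies to $A_1$ and the pair $(F_{A_1}^@,F_{A_1}^@)$. It gives a BC-function $F_1\in\mathcal H(A_1)$ equal to $F_{A_1}^@$ on $V\times X$. Choose $F_2=F_2^@\in\mathcal H(A_2)$ by Fact 3.4. Then
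$$F_1\Box_2F_2=F_{A_1}^@\Box_2F_2^@,\tag{9}$$
since both sides are $+\infty$ off $V\times X$ by Fact 3.1.

Let $(H,G)$ be the pair produced by $(F_{A_1},F_2)$. By (9) and (iii), $G$ is a BC-function. Lemma 4.1 now gives $G\le G^@\le H\le G$, so $H=G$.

Let $\mu$ be a strong monotonicity constant of $A_1$, and let $u=(a,a^*)\in\operatorname{gra}A_1$. The function
$$z=(x,x^*)\mapsto\lfloor z,u\rfloor-q(u)+\mu\|x-a\|^2$$
is convex and continuous, and it is at most $q$ on $\operatorname{gra}A_1$. Hence it is at most $(q+\iota_{\operatorname{gra}A_1})^{@@}=F_{A_1}^@$. Since $\langle a-x,h\rangle-\mu\|x-a\|^2\le\|h\|^2/(4\mu)$ for every $h\in X$, taking the supremum over $u$ yields
$$F_{A_1}(x,x^*+h)-\langle x,h\rangle\le F_{A_1}^@(x,x^*)+\frac{\|h\|^2}{4\mu}.$$
Convolve with $F_2$, take lower semicontinuous hulls, and use $H=G$. For $\delta:=G-q\geq 0$ this gives
$$\delta(x,x^*+h)\le\delta(x,x^*)+\frac{\|h\|^2}{4\mu}.$$
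Apply this $k$ times with $h/k$ in place of $h$, and let $k\to\infty$. We obtain $\delta(x,x^*+h)\le\delta(x,x^*)$ for all $h$.

As $\delta=0$ on $\operatorname{gra}(A_1+A_2)$, the set $\operatorname{pos}G$ contains $(\operatorname{dom}A_1\cap\operatorname{dom}A_2)\times X$. This set is not monotone, because the first factor has at least two points. This contradicts Fact 3.2. ∎

## 5 Convolutions of Fitzpatrick functions

We turn to Problem 2.2. We need maximally monotone extensions whose Fitzpatrick functions obey a given upper bound, and Fact 3.5 provides them.

**Lemma 5.1.** *Let $\Phi\ge q$ be proper and convex on $X\times X^*$. Let $S$ be a monotone set with $\lfloor z,u\rfloor\le\Phi(z)+q(u)$ for all $z\in X\times X^*$ and $u\in S$. Then there is a maximally monotone $A$ with $S\subseteq\operatorname{gra}A$ and $F_A\le\Phi$.*

*Proof.* Let $z_0\in\operatorname{dom}\Phi$ and $z_1,\dots,z_m\in S$. Put $c_0:=\Phi(z_0)$ and $c_i:=q(z_i)$ for $i\ge1$. The hypotheses give $\lfloor z_i,z_k\rfloor\le c_i+c_k$ for all $i,k\ge0$. So for all convex weights $\lambda_i$,
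$$q\Big(\sum_i\lambda_iz_i\Big)=\frac12\sum_{i,k}\lambda_i\lambda_k\lfloor z_i,z_k\rfloor\le\sum_i\lambda_ic_i .$$
Let $\Psi$ be the convex hull of $\min\{\Phi,q+\iota_S\}$. As $\Phi$ is convex, combinations involving only one point of $\operatorname{dom}\Phi$ suffice to compute $\Psi$. Thus $\Psi\ge q$.

The infimum of a chain of convex majorants of $q$ is again a convex majorant of $q$. By Zorn's lemma and Fact 3.5, $F_A\le\Psi$ for some maximally monotone $A$. Then $F_A\le\Phi$ and $S\subseteq\operatorname{pos}F_A=\operatorname{gra}A$. ∎

**Theorem 5.2.** *Let $X$ be separable. Let $M$ be maximally monotone, and suppose that $\operatorname{dom}M$ lies in a closed affine subspace $V$ of codimension two. For every $H\in\mathcal H(M)$ there is a maximally monotone $A$ such that $(F_A,F_{N_V})$ is a Simons pair for $M$ and*
$$F_A\Box_2F_{N_V}=H,$$
*the convolution being exact.*

*Proof.* We may assume that $0\in V$. Write $X=V\oplus Y$, and identify $Y$ and $Y^*$ with $\mathbb R^2$ by dual bases. By Lemma 4.2(i), $H=\widehat{H_0}$ with $H_0\in\mathcal H(M_0)$.

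Since $X$ is separable and reflexive, the epigraph of $H_0^@$ has a countable dense subset $D$. Let $(w_k,r_k)_{k\ge1}$ list each element of $D$ infinitely often. For numbers $\lambda_k$ to be chosen, put
$$b_k:=\Big(\frac1k,\frac1{k^2}\Big),\qquad b_k^*:=\big(k\,(r_k-q(w_k)),\,0\big)+\lambda_k(1,-k),\qquad u_k:=(w_k,b_k,b_k^*).$$
Note that $\langle b_i,(1,-k)\rangle=(i-k)/i^2$. The case $i=k$ shows that $q(u_k)=r_k$, whatever $\lambda_k$ is. For $i<k$, with $\lambda_i$ already fixed,
$$q(u_k-u_i)=r_k+r_i-\lfloor w_i,w_k\rfloor-\langle b_k,b_i^*\rangle-\langle b_i,b_k^*\rangle\longrightarrow+\infty\quad\text{as }\lambda_k\to+\infty .$$
So we can choose the $\lambda_k$ recursively to make $S:=\{u_k\mid k\ge1\}$ monotone.

Let $\Phi(z,b,b^*):=H_0(z)+\iota_{\{(0,0)\}}(b,b^*)$. Then $\Phi\ge q$, and
$$\lfloor(z,0,0),u_k\rfloor=\lfloor z,w_k\rfloor\le H_0(z)+r_k .$$
Lemma 5.1 gives a maximally monotone $A$ with $S\subseteq\operatorname{gra}A$ and $F_A(z,0,0)\le H_0(z)$ for all $z$.

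On the other hand, for all $z$, $b^*$ and $k$,
$$F_A(z,0,b^*)\ge\lfloor z,w_k\rfloor+\langle b_k,b^*\rangle-r_k .$$
Since $b_k\to0$ and every element of $D$ is listed infinitely often,
$$F_A(z,0,b^*)\ge\sup_{(w,r)\in D}\big(\lfloor z,w\rfloor-r\big)=H_0^{@@}(z)=H_0(z).$$
By (1), $F_A\Box_2F_{N_V}=H$ and the convolution is exact.

For $m\in\operatorname{gra}M_0$ we have $F_A(m,0,0)=q(m)$, so $(m,0,0)\in\operatorname{gra}A$. Lemma 4.2(ii) completes the proof. ∎

In particular, take $X=\mathbb R^3$, let $V$ be a line through $0$, let $M_0$ be the identity, and let $H=F_M^@$. We obtain a Simons pair of Fitzpatrick functions on $\mathbb R^3$ whose convolution is lower semicontinuous but is not a BC-function. This pair violates (C).

The next example shows that "two" cannot be replaced by "one" in Theorem 5.2.

**Example 5.3.** Let $X=\mathbb R^2$ and $V=\mathbb R\times\{0\}$. Let $M$ have domain $V$, with $M(x_1,0)=\{x_1\}\times\mathbb R$. Let $H=F_M^@$, which is the function $H$ of Example 4.6. Then there are no maximally monotone $A,B$ with $A+B=M$ and $\overline{F_A\Box_2F_B}=H$.

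*Proof.* Suppose that there are. Both domains contain $V$. If one of them had points strictly on both sides of $V$, then $F_A,F_B$ would be transversal. By Fact 3.3 and Lemma 4.1, $H$ would be a BC-function, which it is not. So each domain lies in a closed half-plane bounded by $V$.

Adding a constant to $A$ and subtracting it from $B$ does not change $F_A\Box_2F_B$. We may therefore assume that $0\in A0$ and $0\in B0$. Since $(1,0)\in M(1,0)$, one of the two operators, say $A$, has a value at $(1,0)$ with first coordinate $\alpha>0$. After a reflection, $x_2\ge0$ on $\operatorname{dom}A$.

Since $F_B(0,0)=0$, for every $k\ge1$ we have
$$F_A\big(0,(1/k,-k)\big)\ge H\big(0,(1/k,-k)\big)=+\infty .$$
So there are points $\big((s_k,t_k),(\sigma_k,\tau_k)\big)\in\operatorname{gra}A$ with
$$\frac{s_k}k-kt_k-c_k>1,\qquad\text{where } c_k:=s_k\sigma_k+t_k\tau_k .$$
Here $t_k\ge0$, and $c_k\ge0$ because $0\in A0$. Hence $s_k\to+\infty$, $t_k/s_k\to0$ and $c_k/s_k\to0$.

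For each fixed $(x,x^*)\in\operatorname{gra}A$, monotonicity gives
$$x_1\sigma_k+x_2\tau_k\le c_k+\langle x,x^*\rangle-s_kx_1^*-t_kx_2^*.$$
Dividing by $s_k$, we obtain
$$\limsup_k\frac{x_1\sigma_k+x_2\tau_k}{s_k}\le-x_1^*.\tag{10}$$
Taking $x=(\pm1,0)$ shows that $(\sigma_k/s_k)$ is bounded and that $\limsup_k\sigma_k/s_k\le-\alpha$.

If $\operatorname{dom}A=V$, then all $t_k$ vanish. Otherwise (10), applied at a point with $x_2>0$, shows that $(\tau_k/s_k)$ is bounded above. In both cases $\limsup_kt_k\tau_k/s_k^2\le0$. Therefore
$$0\le\limsup_k\frac{c_k}{s_k^2}\le-\alpha<0,$$
a contradiction. ∎

A BC-function need not be a Fitzpatrick function [12, Remark 5.5]. Once a copy of $\ell^2$ is adjoined, however, the BC-functions are precisely the functions obtained by transversal convolution of Fitzpatrick functions.

**Theorem 5.4.** *Let $X=V\oplus\ell^2$ with $V$ separable, and let $F$ be proper, lower semicontinuous and convex on $V\times V^*$. Then the following are equivalent.*

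(i) *$F$ is a BC-function.*

(ii) *$\widehat F=F_A\Box_2F_B$ for some maximally monotone $A,B$ on $X$ such that $F_A,F_B$ are transversal.*

*If these hold, one may take $B=N_V$ and arrange that, for all $(z,b,b^*)$,*
$$F_A(z,0,0)=F(z)\le F_A(z,b,b^*),\qquad F_A^@(z,0,0)=F^@(z)\le F_A^@(z,b,b^*).\tag{11}$$

*Proof.* (ii)⇒(i): By Fact 3.3, $\widehat F$ is a BC-function. Since $(\widehat F)^@=\widehat{F^@}$, so is $F$.

(i)⇒(ii): Let $(w_k,r_k)_{k\geq 1}$ be dense in the epigraph of $F^@$, and let $(e_k)$ be the standard basis of $\ell^2$. As $r_k\ge q(w_k)$, we may put
$$b_k:=\sqrt{r_k-q(w_k)}\;e_k,\qquad u_k^+:=(w_k,b_k,b_k),\qquad u_k^-:=(w_k,-b_k,-b_k).$$
Then $q(u_k^\pm)=r_k$ and $q(u_k^+-u_k^-)=4\|b_k\|^2\ge0$. For $i\ne k$ and any choice of signs, the inequality $F\le F^@$ gives
$$\lfloor u_i^\pm,u_k^\pm\rfloor=\lfloor w_i,w_k\rfloor\le F(w_i)+F^@(w_k)\le r_i+r_k .$$
So $S:=\{u_k^\pm\mid k\ge1\}$ is monotone.

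Let $\Phi(z,b,b^*):=F(z)+\iota_{\{0\}}(b+b^*)$. Then $\Phi\ge q$, because $q(z,b,-b)=q(z)-\|b\|^2$. Moreover,
$$\lfloor(z,b,-b),u_k^\pm\rfloor=\lfloor z,w_k\rfloor\le F(z)+r_k .$$
Lemma 5.1 gives a maximally monotone $A$ with $S\subseteq\operatorname{gra}A$ and $F_A\le\Phi$. The inclusion implies that
$$F_A(z,b,b^*)\ge\sup_k\big(\lfloor z,w_k\rfloor-r_k+|\langle b_k,b+b^*\rangle|\big)\ge F^{@@}(z)=F(z).$$
This proves the first half of (11).

For the second half, conjugating $F_A(z,b,b^*)\ge F(z)$ gives $F_A^@(z,0,0)\le F^@(z)$. Restricting the supremum that defines $F_A^@$ to points $(w,0,0)$ gives $F_A^@(z,b,b^*)\ge F^@(z)$.

By (1) and (11), $F_A\Box_2F_{N_V}=\widehat F$. Since $F_A\le\Phi$, the set $P_X\operatorname{dom}F_A$ contains $\{v\}\times\ell^2$ for some $v\in V$. Hence $P_X\operatorname{dom}F_A-V=X$, and the pair is transversal. ∎

In infinite codimension, Problems 2.1 and 2.2 thus have the same answer.

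**Corollary 5.5.** *Let $X$ be a separable Hilbert space. Let $M$ be maximally monotone, and suppose that $\operatorname{dom}M$ lies in a closed affine subspace $V$ of infinite codimension. Then $(H,G)$ is produced by a Simons pair of Fitzpatrick functions for $M$ if and only if it is admissible for $M$. In that case it can be produced exactly.*

*Proof.* Necessity is Theorem 4.4(i). For sufficiency, we may assume that $0\in V$. Write $X=V\oplus Y$ with $Y=\mathbb R\oplus\ell^2$, and write $H=\widehat{H_0}$ and $G=\widehat{G_0}$ by Lemma 4.2(i).

Carry out the proof of Theorem 4.4(ii) in the space $V\oplus\mathbb R$. It gives a lower semicontinuous BC-function $F_1$ satisfying (8). Apply Theorem 5.4 to $F_1$, with $V\oplus\mathbb R$ in place of $V$. By (8) and (11), the resulting operator $A$ on $X$ satisfies, for all $z\in V\times V^*$,
$$\min_{b^*\in Y^*}F_A(z,0,b^*)=F_A(z,0,0)=H_0(z),\qquad\min_{b^*\in Y^*}F_A^@(z,0,b^*)=F_A^@(z,0,0)=G_0(z).$$
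By (1), $(F_A,F_{N_V})$ produces $(H,G)$ exactly. Since $\operatorname{gra}M_0\times\{(0,0)\}\subseteq\operatorname{pos}F_A$, Lemma 4.2(ii) shows that it is a Simons pair for $M$. ∎

**Remark 5.6.** We have not settled Problem 2.1 when $\operatorname{aff}\operatorname{dom}M$ is a proper dense subset of $X$. For Problem 2.2 in separable spaces and finite codimension at least two, Theorem 5.2 determines all possible $H$, and hence all possible right sides of (C). It does not determine which $G$ can accompany a given $H$.
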